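\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}

\title{When Contraction Survives Label Noise in ReLU Learning:\\ A Poisson Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proposed substitute for global smoothness in ReLU learning asks the update map to contract on a region that avoids the activation boundaries. We determine the limiting probability that such a region exists near the teacher, for a two-layer network of fixed width with $n$ Gaussian inputs in dimension $d$ and label noise of standard deviation $s\to0$. The threshold is $s\asymp1/d$, however fast $n/d$ grows. At the threshold the loss has exactly $2^{N_+}$ local minimizers near the teacher, each on exactly $N_-$ boundaries, where $N_+$ and $N_-$ are asymptotically independent Poisson variables with an explicit mean. For one neuron, contraction is available with probability $e^{-sd/\pi}+o(1)$. Above the threshold we find the number of boundaries through each minimizer and the smallest gradient norm, both with their leading constants.
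\end{abstract}

\section{Introduction}

The gradient of a ReLU loss jumps across activation boundaries, so stability arguments based on a Lipschitz gradient do not apply. Katende \cite{Katende} proves this for one neuron and one datum, and shows that the smoothness constants of surrogate activations diverge. The substitute proposed there is to bound the generalized Jacobians of the update map by $\rho<1$ on a region that contains the iterates and avoids the boundaries.

This note asks how far that substitute can be taken. A contracting trajectory converges, so the region can exist only if some local minimizer avoids every boundary. With noiseless labels the teacher is such a minimizer. With noise, a single datum can pin the minimizer to its boundary.

Earlier work shows that both kinds of minimizer occur. Hudson \cite{Hudson} distinguishes them in segmented regression. For the hinge loss, Laurent and von Brecht \cite{LvB} prove that local minima are flat or nondifferentiable, by a multilinearity argument that does not cover the squared loss. For the squared loss, Liu \cite{Liu} gives cell-by-cell existence criteria. Closest to our question, Yun, Sra and Jadbabaie \cite{YSJ} count the boundaries through approximate stationary points numerically on Gaussian data, and find many. Li, Zhou and Yan \cite{LZY} analyze sensitivity along trajectories with finitely many separated transverse crossings. For smooth losses, by contrast, a nondegenerate population minimizer has exactly one empirical counterpart once $n$ exceeds $d$ by a logarithmic factor \cite{MBM}.

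We establish the following for teacher--student regression:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the joint limit law of the number of local minimizers near the teacher and the number of boundaries through them, when $s\asymp1/d$;
\item as a consequence, the limiting probability that the contraction criterion can succeed; and
\item sharp asymptotics for the size of the obstruction when $1/d\ll s\ll1$.
\end{enumerate}
To our knowledge, the threshold, the limit law and the constants are new. The proof builds a reference point without looking at the data nearest its boundaries. It borrows from leave-one-out analysis \cite{EK} and from the shrinking slabs used in quantile regression and active learning \cite{PK,BBZ}.

\section{Setup and Notation}

Fix a width $p$, nonzero output weights $c=(c_1,\dots,c_p)$, and linearly independent unit vectors $w_1^*,\dots,w_p^*\in\R^p\subset\R^d$. Let $\theta^*\in\R^{p\times d}$ have these rows. With $\sigma(t)=\max\{0,t\}$, put
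\[
f(x;\theta)=\sum_{j=1}^pc_j\,\sigma((\theta x)_j),\qquad
y_i=f(x_i;\theta^*)+s\xi_i,\qquad
\cL(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2,
\]
where the $x_i\sim\gamma:=N(0,\mathrm{Id}_d)$ and $\xi_i\sim N(0,1)$ are independent. We hold $c$ fixed, since by homogeneity training it only adds $p$ rescaling symmetries. All limits are taken along an arbitrary sequence with
\begin{equation}\label{eq:regime}
\varepsilon:=s+d/n\to0,\qquad sd\to\lambda\in(0,\infty].
\end{equation}
Implicit constants depend only on $c$ and the $w_j^*$, and ``whp'' means with probability tending to one.

The \emph{activation boundaries} are the $np$ hyperplanes $\{\theta:(\theta x_i)_j=0\}$. A point on none of them is \emph{regular}. A \emph{gate} of $u\in\R^p$ is a vector $a=(c_jb_j)_j$, where $b_j=1$ if $u_j>0$, $b_j=0$ if $u_j<0$, and $b_j\in[0,1]$ if $u_j=0$. Given gates $a_i$ of $\theta x_i$, we have $f(x_i;\theta)=a_i\cdot\theta x_i$, and we write
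\[
F=\sum_{i=1}^n(a_i\cdot\theta x_i-y_i)\,a_ix_i^\top .
\]
At a regular point $F=n\nabla\cL(\theta)$. At a local minimizer $F=0$ for some gates, by Clarke's sum and chain rules \cite{Clarke}.

We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Frobenius norms. If $X_E$ has rows $x_i^\top$, $i\in E$, then
\begin{equation}\label{eq:CS}
\Big\|\sum_{i\in E}\alpha_ix_i^\top\Big\|^2\le\|X_E\|_\op^2\sum_{i\in E}|\alpha_i|^2,
\qquad
\sum_{i\in E}|vx_i|^2\le\|X_E\|_\op^2\|v\|^2 .
\end{equation}
For $x\sim\gamma$ let $a^*$ be the gate of $\theta^*x$, and define
\[
\Gamma=\E\,a^*a^{*\top},\quad\text{so that}\quad
\Gamma_{jl}=c_jc_l\,\frac{\pi-\angle(w_j^*,w_l^*)}{2\pi},
\qquad Hv=\E\,(a^*\cdot vx)\,a^*x^\top .
\]
Both are positive definite, because each neuron is the only active one on some open cone. Let $P$ project $\R^d$ onto $\R^p$. Then $Hv=\Gamma v$ when $vP=0$, and $H$ acts on $\{v:v=vP\}$ as a fixed operator. In particular, its spectrum does not depend on $d>p$.

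\section{A Poisson law for activation boundaries}

\subsection{Setting and criterion under test}

Let $\Omega=\{\theta:\|\theta-\theta^*\|\le r_0\}$, where $r_0\in(0,1)$ is the constant of Lemma~\ref{lem:local}. Let $T(\theta)=\theta-\eta\nabla\cL(\theta)$. We say that \emph{the contraction criterion succeeds} if some set $\mathcal D\subset\Omega$, at positive distance from the boundaries, contains an infinite trajectory of $T$ and $T$ is $\rho$-Lipschitz on $\mathcal D$ for some $\rho<1$. This is the conclusion that \cite[Proposition~2]{Katende} is designed to deliver. Its probability is determined by the following theorem (see Corollary~\ref{cor:contraction}). Put
\[
\kappa_j=|c_j|(\Gamma^{-1})_{jj},\qquad
\mu=\frac{sd}{2\pi}\sum_{j=1}^p\kappa_j,\qquad
A=\Big(\frac1{12\pi}\sum_{j=1}^p\frac{\kappa_j^3}{(\Gamma^{-2})_{jj}}\Big)^{1/2}.
\]

\begin{theorem}[Poisson threshold]\label{thm:main}
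Assume \eqref{eq:regime}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\lambda<\infty$. There are random integers $N_+,N_-$, converging jointly in law to independent Poisson variables of mean $\lim\mu$, such that whp $\cL$ has exactly $2^{N_+}$ local minimizers in $\Omega$ and each lies on exactly $N_-$ activation boundaries.
\item Let $\lambda=\infty$. Whp $\cL$ has a local minimizer in $\Omega$. Uniformly over these minimizers, each lies on $(1+o_{\mathbb P}(1))\mu$ activation boundaries. Moreover,
\[
\inf_{\theta\in\Omega\text{ regular}}\|\nabla\cL(\theta)\|=(A+o_{\mathbb P}(1))\,\frac{s^{3/2}d}{n}.
\]
\end{enumerate}
\end{theorem}

For one neuron with $c_1=1$, we have $\mu=sd/\pi$ and $A=1/\sqrt{6\pi}$. For $p$ orthonormal neurons with $c_j=\pm1$, we have $\mu=2p^2sd/(\pi(p+1))$. The rest of this section proves the theorem.

\subsection{Uniform bounds and localization}

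A variable $Y$ is called subgaussian if $\E e^{Y^2/C^2}\le2$ for a constant $C$. A vector is subgaussian if all its unit marginals are.

\begin{lemma}[Bounds on all subsamples]\label{lem:tails}
Take at most $N$ independent pairs $(x_i,\chi_i)\in\R^d\times\R$ with both entries subgaussian. With probability $1-O(1/N)$, every index set $E$ satisfies
\begin{equation}\label{eq:sparse}
\|X_E\|_\op^2\lesssim d+\sqrt{|E|N}.
\end{equation}
On the same event, for all $v\in\R^{p\times d}$, $R>0$ and $E\subset\{i:|vx_i|\ge R\}$, with $\omega=\min\{1,\|v\|/R\}$,
\begin{gather}
|E|\lesssim\omega^2(d+N\omega^2),\qquad \|X_E\|_\op^2\lesssim d+N\omega^2,\label{eq:count}\\
\|X_E\|_\op\,|\chi_E|\lesssim\omega^{3/4}N^{1/8}d^{7/8}+N\omega^{5/2}.\label{eq:noise}
\end{gather}
\end{lemma}

\begin{proof}
For $|E|=q$ and a unit vector $h$, we have $\E\exp(|X_Eh|^2/C^2)\le2^q$. Take a union bound over a $1/4$-net of size $9^d$ and at most $(eN/q)^q$ sets. This gives $\|X_E\|_\op^2\lesssim d+q\log(eN/q)$ for all $E$, except with probability $\sum_{1\le q\le N}(q/eN)^q\lesssim1/N$. Hence \eqref{eq:sparse} holds. By Chebyshev's inequality we may also assume $\sum_i\chi_i^8\lesssim N$.

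If $\|v\|\le R$, then \eqref{eq:CS} and \eqref{eq:sparse} give $q\lesssim\omega^2(d+\sqrt{qN})$, which is the first bound in \eqref{eq:count}. Otherwise use $q\le N$. Substitution in \eqref{eq:sparse} gives the second bound. H\"older's inequality gives $|\chi_E|\lesssim q^{3/8}N^{1/8}$, and \eqref{eq:noise} follows.
\end{proof}

We first apply the lemma to the whole sample, with $N=n$ and $\chi_i=\xi_i$. Let $a_i^*$ be the gate of $\theta^*x_i$, and put
\[
t_i=\min_j|(\theta^*x_i)_j|,\qquad M^*v=\sum_{i=1}^n(a_i^*\cdot vx_i)a_i^*x_i^\top .
\]
Subgaussian covariance estimation \cite[Chapter~4]{Vershynin} gives $\|M^*/n-H\|_\op\lesssim\sqrt{d/n}$ whp.

\begin{lemma}[Localization]\label{lem:local}
There are constants $r_0\in(0,1)$ and $C_1\ge1$ such that whp $\Omega$ contains a local minimizer, and every $\theta\in\Omega$ with $\|F\|\le ns$ for some gates satisfies $\|\theta-\theta^*\|\le C_1s$.
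\end{lemma}

\begin{proof}
For deterministic $r\in[s,1]$ let $E_r(\theta)=\{i:t_i\le\sqrt r\}\cup\{i:|(\theta-\theta^*)x_i|\ge\sqrt r\}$. By Chebyshev's inequality and \eqref{eq:count}, whp $|E_r(\theta)|\lesssim n\sqrt r$ whenever $\|\theta-\theta^*\|\le r$. For these $\theta$,
\begin{equation}\label{eq:Er}
\|X_{E_r(\theta)}\|_\op^2\lesssim d+nr^{1/4}.
\end{equation}
Outside $E_r(\theta)$ we have $a_i=a_i^*$. Thus \eqref{eq:CS} gives
\[
\|F-M^*(\theta-\theta^*)\|\lesssim(d+nr^{1/4})\|\theta-\theta^*\|+ns .
\]
For a small constant $r=r_0$, it follows that $\langle F,\theta-\theta^*\rangle\ge n\|\theta-\theta^*\|(C^{-1}\|\theta-\theta^*\|-Cs)$ on $\Omega$. This proves the second claim. It also shows that $\cL$ decreases inward from $\partial\Omega$, so its minimum over $\Omega$ is interior.
\end{proof}

\subsection{A reference point that ignores the nearest data}

For $k\in\mathbb Z$ define
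\[
\ell=\frac{sd}n,\qquad \varphi=s^{3/2}d,\qquad R_k=2^{-k}s,\qquad
\Lambda_k=\frac{R_k}{\ell}=2^{-k}\frac nd,\qquad n_k=nR_k=sd\Lambda_k .
\]
Here $\ell$ is the scale on which one datum moves its own preactivation, and $\varphi$ is the scale to which we must resolve $F$. Choose $m\ge1$ so that $K:=\Lambda_m\asymp\log(1/\varepsilon)$. Then $K\to\infty$ more slowly than any power of $1/\varepsilon$, and $n_m=Ksd\to\infty$. Set
\[
\Delta_0=s\Lambda_0^{-0.45},\qquad
\Delta_k=\varphi\Lambda_k^{0.55}/n=\sqrt s\,\Lambda_k^{-0.45}R_k\quad(1\le k\le m).
\]

Put $\theta_k=\theta^*$ for $k\le0$. Once $\theta_l$ is defined for all $l\le k$, where $k\le m$, let
\[
S_k=\{x:\min_j|(\theta_lx)_j|\le R_l\text{ for all }l\le k\},\qquad
I_k=\{i:x_i\in S_k\},\qquad J_k=I_{k-1}\setminus I_k .
\]
For $i\in J_k$, \emph{freeze} the gate $\hat a_i$ of $\theta_kx_i$. For $0\le k\le m$, let $\theta_{k+1}$ be the minimizer of
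\[
\frac12\sum_{i\notin I_k}(\hat a_i\cdot\theta x_i-y_i)^2,
\]
provided it is unique and within distance $\Delta_k$ of $\theta_k$. Otherwise \emph{reject} the step and put $\theta_{k+1}=\theta_k$. Let $M_k$ be the Hessian of this quadratic. Finally, put $\bar\theta=\theta_{m+1}$ and $I=I_m$. The layers $J_k$, $k\le m$, partition the complement of $I$.

Let $\cF_k$ be generated by $I_k$ and the data outside $I_k$. Then $\theta_{k+1}$ and $S_{k+1}$ are $\cF_k$-measurable. Each stage only tests whether the unrevealed points belong to a known set. By induction, given $\cF_k$, the pairs $(x_i,\xi_i)$, $i\in I_k$, are independent with law $\gamma(\cdot\mid S_k)\otimes N(0,1)$.

For $k\le l\le m+1$, the rejection rule guarantees $\|\theta_l-\theta_k\|\lesssim\Delta_{\max\{k,0\}}$ when $k\le m$. Hence
\[
\sum_{k\le\min\{l,m\}}\|\theta_l-\theta_k\|^2/R_k^2\lesssim\Lambda_0^{-0.9}+s=o(1).
\]
For $0\le l\le m+1$ and $l'=\min\{l,m\}$, Chebyshev's inequality now gives, uniformly over all outcomes of the construction,
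\begin{equation}\label{eq:capture}
\gamma\big(S_{l'}\mid(\theta_lx)_j=t\big)=1-o(1)\qquad\text{for all $j$ and }|t|\le R_{l'}/2 .
\end{equation}
So $\gamma(S_k)\asymp\min\{1,R_k\}$ for all $k\le m$, the case $k<0$ being immediate. Consequently,
\begin{equation}\label{eq:dom}
\gamma(\cdot\mid S_k)\lesssim\frac1p\sum_{j=1}^p\gamma\big(\cdot\mid|(\theta_kx)_j|\le R_k\big),
\end{equation}
and these laws are subgaussian.

\begin{lemma}[Properties of the construction]\label{lem:construction}
The following hold whp.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|I_k|\lesssim n_k$ for all $k\le m$, and $|I|=(1+o(1))n\gamma(S_m)$.
\item For every $k\le m$, the conclusions of Lemma~\ref{lem:tails} hold on $I_{k-1}$ with $N\asymp n_k$ and $\chi_i=|\xi_i|+|(\theta_k-\theta^*)x_i|/s$.
\item $\|M_k/n-H\|_\op\lesssim\sqrt\varepsilon$ for $0\le k\le m$, and no step is rejected.
\item $\|X_IX_I^\top/d-\mathrm{Id}\|_\op\lesssim\sqrt{Ks}$, and
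\[
|\xi_I|^2+\|X_IP\|^2+\Delta_0^{-2}\sum_{i\in I}|(\bar\theta-\theta^*)x_i|^2\lesssim n_m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\cF_{k-1}$, the count $|I_k|$ is binomial with parameters $|I_{k-1}|$ and $\gamma(S_k)/\gamma(S_{k-1})$. So $|I_k|/(n\gamma(S_k))$, $0\le k\le m$, is a martingale of mean one and variance $O(\sum_{k\le m}1/n_k)=o(1)$. Apply Doob's inequality. For $k<0$, Chebyshev's inequality gives failure probabilities $O(1/n_k)$, whose sum is $o(1)$.

(ii) Apply Lemma~\ref{lem:tails} given $\cF_{k-1}$, using $\|\theta_k-\theta^*\|\lesssim s$, and sum the failure probabilities.

(iii) The operators $M_k$ and $M^*$ differ only in terms indexed by $I_0$, and $\|X_{I_0}\|_\op^2\lesssim d+n\sqrt s$. This gives the first claim. Given the inputs, the increment $g$ proposed at step $0$ is centered Gaussian with covariance $s^2M_0^{-1}$. Its mean square is $O(s^2d/n)=o(\Delta_0^2)$, so it is accepted whp.

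If step $k-1$ was accepted, the increment proposed at step $k\ge1$ is $M_k^{-1}D_k$, where
\[
D_k=\sum_{i\in I_{k-1}}\mathbf 1\{x_i\notin S_k\}\big(s\xi_i+f(x_i;\theta^*)-f(x_i;\theta_k)\big)\hat a_ix_i^\top .
\]
Given $\cF_{k-1}$, the summands are independent, with second moment $O(s^2d)$ and mean of norm $O(\Delta_0)$. On the event $|I_{k-1}|\lesssim n_k$,
\[
\frac{\E[\|D_k\|^2\mid\cF_{k-1}]}{(n\Delta_k)^2}\lesssim
\frac{n_ks^2d+n_k^2\Delta_0^2}{(n\Delta_k)^2}=\Lambda_k^{-0.1}+s\,2^{-0.9k}.
\]
The sum over $1\le k\le m$ is $O(K^{-0.1}+s)$. Markov's inequality shows that whp every step is accepted.

(iv) The second bound is Chebyshev's inequality given $\cF_m$. For the first, use \eqref{eq:dom} and rejection sampling to realize the rows of $X_I$, whp, among $N\asymp n_m$ independent samples of the mixture. Their components orthogonal to the $p$ rows of $\theta_m$ are standard Gaussian. An $N\times(d-p)$ standard Gaussian matrix with $N\le d-p$ has all singular values within $2\sqrt N$ of $\sqrt{d-p}$, except with probability $2e^{-N/2}$ \cite[Theorem~II.13]{DS}. The remaining components have Frobenius norm $O(\sqrt N)$ whp. Since $N/d\asymp Ks$, the bound holds for the larger Gram matrix, and hence for its principal submatrices.
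\end{proof}

\subsection{Why the nearest data decouple}

For a parameter $\theta$ with gates $a_i$, write $v=\theta-\bar\theta$ and $V=n\|v\|/\varphi$. Call $i\in J_k$ an \emph{exception} if $\theta x_i$ does not have the same strict signs as $\theta_kx_i$. Let $E(\theta)$ be the set of exceptions over all $k\le m$. For $i\in I$ put
\[
u_i=\theta x_i/\ell,\qquad z_i=\bar\theta x_i/\ell,\qquad e_i=\Gamma(u_i-z_i)-\xi_ia_i .
\]

\begin{proposition}[Uniform decoupling]\label{prop:decouple}
Whp, for all $\theta$ with $\|\theta-\theta^*\|\le C_1s$ and all gates,
\begin{equation}\label{eq:reduction}
\Big\|F-nHv+s\sum_{i\in I}\xi_ia_ix_i^\top\Big\|\lesssim\varphi K^{-1/8}\Big(1+\frac V{\sqrt K}\Big).
\end{equation}
Every $\theta\in\Omega$ with $\|F\|\le\varphi\sqrt K$ has $V\lesssim\sqrt K$. Uniformly over $V\lesssim\sqrt K$,
\begin{equation}\label{eq:decoupled}
|E(\theta)|=o(sd),\qquad
\sum_{i\in I}\frac{|(\theta-\theta^*)x_i|^2}{s^2}=o(sd),\qquad
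\sum_{i\in I}\Big|\frac{Fx_i}{sd}-e_i\Big|^2=o(sd).
\end{equation}
\end{proposition}

\begin{proof}
The normal equations for $\bar\theta$ give
\begin{equation}\label{eq:split}
F=M_mv+\sum_{i\in I}\big(f(x_i;\theta)-f(x_i;\theta^*)-s\xi_i\big)a_ix_i^\top+\sum_{i\in E(\theta)}\alpha_ix_i^\top ,
\end{equation}
where $\alpha_i=(a_i\cdot\theta x_i-y_i)a_i-(\hat a_i\cdot\theta x_i-y_i)\hat a_i$. For $i\in J_k$, we have $|\alpha_i|\lesssim|(\theta-\theta_k)x_i|+s\chi_i$.

Replacing $M_m$ by $nH$ costs $O(\sqrt\varepsilon\,\varphi V)$. Lemma~\ref{lem:construction}(iv) and $\ell\le\Delta_0$ give
\begin{equation}\label{eq:residual}
\Big(\sum_{i\in I}\big(|vx_i|+|(\bar\theta-\theta^*)x_i|+\ell(1+|\xi_i|)\big)^2\Big)^{1/2}
\lesssim\sqrt d\,\|v\|+\sqrt{n_m}\,\Delta_0
\lesssim s\sqrt{sd}\,\varepsilon^{0.45}(V+\sqrt K).
\end{equation}
So dropping $f(x_i;\theta)-f(x_i;\theta^*)$ in \eqref{eq:split} costs $O(\varphi\varepsilon^{0.45}(V+\sqrt K))$.

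It remains to bound the sum over exceptions. Decompose
\[
\theta-\theta_k=v+v_k+\mathbf 1\{k\le0\}\,g,\qquad v_k=\bar\theta-\theta_{\max\{k,1\}},\quad g=\theta_1-\theta^* .
\]
An exception $i\in J_k$ has $|(\theta-\theta_k)x_i|\ge R_k$, and has $|(\theta-\theta_k)x_i|\ge t_i>s$ if $k\le0$. Assign it type $v$, $v_k$ or $g$ according to which summand is largest when applied to $x_i$. If that summand is $q$, then $|qx_i|\ge R_k/3$ and $|\alpha_i|\lesssim|qx_i|+s\chi_i$. Split $\alpha_i$ into a \emph{linear part} of size $O(|qx_i|)$ and a \emph{noise part} of size $O(s\chi_i)$.

\emph{Type $g$.} These indices lie in $G=\{i:3|gx_i|\ge t_i>s\}$, which does not depend on $\theta$. Work on the event $\|M_0^{-1}\|_\op\lesssim1/n$, which depends only on the inputs, and let $g$ denote the proposed increment. Given the inputs, $gx_i$ is centered Gaussian with variance $O(s^2|x_i|^2/n)$. Use
\[
\mathbf 1\{i\in G\}\le(3|gx_i|/t_i)^6\,\mathbf 1\{t_i>s\},\qquad
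\E[t_i^{-6}|x_i|^{r};\,t_i>s]\lesssim s^{-5}d^{r/2}\quad(r=6,8).
\]
The expectation of $\sum_{i\in G}(s^2+s^2\xi_i^2+|gx_i|^2)$ on this event is then $O(ns^3(d/n)^3)$. By Markov's inequality and \eqref{eq:CS}, whp $|G|\le\varepsilon sd$ and this type contributes $O(\varepsilon^{1/4}\varphi)$.

\emph{Linear parts of type $v$.} All exceptions lie in $E_{C_1s}(\theta)$. By \eqref{eq:Er}, these parts contribute $O((d+ns^{1/4})\|v\|)=O(\varepsilon^{1/4}\varphi V)$.

\emph{Linear parts of type $v_k$.} By \eqref{eq:count}, a layer $k\ge1$ contributes at most a constant times
\[
(d+n_k\Delta_k^2/R_k^2)\Delta_k\lesssim\varphi\Lambda_k^{0.65}/\Lambda_0 .
\]
The layers $k\le0$ share the same $v_k$. Treating them together, with $N=n$ and $R=s/3$, gives $O((d+n\Delta_1^2/s^2)\Delta_1)$. The total is $O(\varphi\Lambda_0^{-0.35})$.

\emph{Noise parts of types $v$ and $v_k$.} If $n\|q\|\lesssim\varphi W$, then $\|q\|/R_k\lesssim\sqrt s\,W/\Lambda_k$. By \eqref{eq:noise}, layer $k$ contributes at most a constant times
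\[
\varphi\Big(W^{3/4}\Lambda_k^{-5/8}+\sqrt s\,\Lambda_k\min\{1,\sqrt s\,W/\Lambda_k\}^{5/2}\Big).
\]
For $q=v_k$, take $W=\Lambda_k^{0.55}$. The sum over $k\le m$ is then $O(\varphi K^{-1/8})$. For $q=v$, take $W=V$. The sum is then $O(\varphi(K^{-5/8}V^{3/4}+sV))$, and $K^{-5/8}V^{3/4}\le K^{-1/4}(1+V/\sqrt K)$.

Together these estimates prove \eqref{eq:reduction}. The sum over $I$ in \eqref{eq:reduction}, with its factor $s$, has norm $O(s\sqrt{dn_m})=O(\varphi\sqrt K)$. Since $\varphi\sqrt K=o(ns)$, Lemma~\ref{lem:local} and \eqref{eq:reduction} give the claim about $V$.

Now let $V\lesssim\sqrt K$, which implies $\|\theta-\theta^*\|=o(s)$. In layer $k$, both $v$ and $v_k$ have $\omega^2\lesssim s\Lambda_k^{-0.9}$. So \eqref{eq:count} gives $|E(\theta)|\lesssim|G|+sd\sum_{k\le m}\Lambda_k^{-0.8}=o(sd)$. The second bound in \eqref{eq:decoupled} follows from \eqref{eq:residual}.

For the third, multiply the matrix in \eqref{eq:reduction} on the right by $X_I^\top/\sqrt d$. Since $Hv-\Gamma v=(Hv-\Gamma v)P$, Lemma~\ref{lem:construction}(iv) lets us replace $H$ by $\Gamma$, and $X_IX_I^\top$ by $d\,\mathrm{Id}$, at a cost $O(\varphi K\sqrt s)$. Thus $\sum_{i\in I}|Fx_i/\sqrt d-s\sqrt d\,e_i|^2=o(\varphi^2)$. Divide by $s^2d$.
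\end{proof}

\subsection{Traps and forks}

We now study the expression $e=\Gamma(u-z)-\xi a$ for one datum. Choose a constant $B$ such that
\begin{equation}\label{eq:B}
|\Gamma^{-1}(e+\xi a)|<B(1+|\xi|)\quad\text{whenever }|a|\le|c|\text{ and }|e|\le1+|c||\xi| .
\end{equation}
Call coordinate $j$ \emph{close} if $|z_j|\le B(1+|\xi|)$. In the range \eqref{eq:B}, $u$ and $z$ have the same strict sign in every coordinate that is not close.

Suppose that $j$ is the only close coordinate. Let $a^\circ$ be the gate of $z$ with its $j$th entry set to zero, and put
\[
\zeta=z_j+\xi(\Gamma^{-1}a^\circ)_j,\qquad \tau=\xi c_j(\Gamma^{-1})_{jj}.
\]
Let $\mathbf 1_j$ be the $j$th basis vector. For $a=a^\circ+c_jb\,\mathbf 1_j$,
\begin{equation}\label{eq:scalar}
u_j=\zeta+\tau b+(\Gamma^{-1}e)_j .
\end{equation}
Call the datum a \emph{trap} if $\zeta>0>\zeta+\tau$, and a \emph{fork} if $\zeta<0<\zeta+\tau$. When $e=0$, neither of $b=0,1$ is consistent with the sign of $u_j$ at a trap, and both are consistent at a fork. Let $N_-$ count the traps in $I$, and $N_+$ the forks. For $\delta\in(0,1)$, call a datum \emph{$\delta$-degenerate} if it has at least two close coordinates, or has exactly one and $\min\{|\zeta|,|\zeta+\tau|\}\le\delta$.

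Let $h(z,\xi)$ be the infimum of $|e|$ over vectors $u$ with no zero coordinate, where $a$ is the gate of $u$. Letting $u\to z$ shows $h\le|c||\xi|$, so only the range \eqref{eq:B} matters. Hence $h=0$ if no coordinate is close. If only $j$ is close, \eqref{eq:scalar} gives
\begin{equation}\label{eq:h}
h=\big(\min\{\zeta,-\zeta-\tau\}\big)_+\big/\sqrt{(\Gamma^{-2})_{jj}} .
\end{equation}

\begin{lemma}[Counting traps and forks]\label{lem:poisson}
If $\lambda<\infty$, then $(N_+,N_-)$ converges to a pair of independent Poisson variables of mean $\lim\mu$. If $\lambda=\infty$, then
\[
N_-=(1+o_{\mathbb P}(1))\mu,\qquad \sum_{i\in I}h(z_i,\xi_i)^2=(A^2+o_{\mathbb P}(1))\,sd .
\]
In both cases, whp the expected number of $\delta$-degenerate data in $I$, given $\cF_m$, is $(O(\delta)+o(1))sd$.
\end{lemma}

\begin{proof}
Condition on $\cF_m$. The pairs $(z_i,\xi_i)$, $i\in I$, are independent and identically distributed. By Lemma~\ref{lem:construction}(i), for $\psi\ge0$ the mean of $\sum_I\psi(z_i,\xi_i)$ is
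\[
(1+o(1))\,n\,\E\big[\psi(\bar\theta x/\ell,\xi)\,\mathbf 1\{x\in S_m\}\big],\qquad x\sim\gamma .
\]
The covariance of $\bar\theta x$ tends to the nonsingular matrix $\theta^*\theta^{*\top}$, which has unit diagonal. So, given $\xi$, two coordinates are close with probability $O(\ell^2(1+|\xi|)^2)$. The density of $z_j$ is $O(\ell)$ everywhere and is $(1+o(1))\ell/\sqrt{2\pi}$ on bounded sets. Given $z_j$ in a bounded set, the signs of the other coordinates have a limiting law independent of $z_j$, and $x\in S_m$ with probability $1-o(1)$ by \eqref{eq:capture}.

For fixed $\xi$ and fixed other signs, $\zeta$ is a translate of $z_j$. The trap and fork intervals lie in the close range, by \eqref{eq:B}. Their lengths are $(-\tau)_+$ and $\tau_+$, where $\tau\sim N(0,\kappa_j^2)$. Since $n\ell=sd$, dominated convergence shows that each of $N_\pm$ has conditional mean
\[
(1+o(1))\frac{sd}{\sqrt{2\pi}}\sum_j\frac{\kappa_j}{\sqrt{2\pi}}=(1+o(1))\mu .
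\]
By \eqref{eq:h}, $\int h^2\,d\zeta=(-\tau)_+^3/(12(\Gamma^{-2})_{jj})$. Also $\E(-\tau)_+^3=2\kappa_j^3/\sqrt{2\pi}$. So $\sum_Ih^2$ has conditional mean $(1+o(1))A^2sd$, while $\sum_Ih^4$ has conditional mean $O(sd)$. The density bound gives the claim on degenerate data.

For $\lambda<\infty$, apply the Poisson limit theorem to the multinomial counts, noting that $|I|\to\infty$. For $\lambda=\infty$, apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of the threshold theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events established above, and fix $\delta\in(0,1)$.

\emph{Step 1: the boundaries through a minimizer.} Let $\theta\in\Omega$ have $F=0$ for some gates. Call $i\in I$ \emph{good} if it is not $\delta$-degenerate and
\[
|e_i|+|(\theta-\theta^*)x_i|/s\le\delta/C_2,
\]
where $C_2$ is a large constant. By \eqref{eq:decoupled}, this inequality fails for only $o(sd)$ indices. At a good index, only a close coordinate $j$ of $u_i$ can vanish, and the last term of \eqref{eq:scalar} is less than $\delta$ in absolute value. Therefore:
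\begin{itemize}[leftmargin=*]
\item at a trap, $(u_i)_j=0$ and $0<b<1$;
\item at an index that is neither a trap nor a fork, $(u_i)_j$ has the strict sign of $\zeta_i$.
\end{itemize}
At a good trap or fork we have $|\tau_i|>2\delta$. So the residual $r_i=f(x_i;\theta)-y_i$ has the strict sign of $-\xi_i$.

Suppose that $\theta$ is a local minimizer and $(u_i)_j=0$ at a good fork. Then $c_jr_i<0$. Almost surely any $d$ inputs are linearly independent, and the rows of $\theta$ are nonzero. So the normals of the boundaries through $\theta$ are linearly independent. Choose a direction that changes $(\theta x_i)_j$ at unit speed and fixes the other vanishing preactivations. The one-sided derivatives of $n\cL$ along this direction and its opposite sum to $c_jr_i<0$, a contradiction.

Thus the number of boundaries through any local minimizer in $\Omega$ differs from $N_-$ by at most $p$ times the number of $\delta$-degenerate data, plus $o(sd)$. Here the exceptions are absorbed in $o(sd)$ by \eqref{eq:decoupled}. Lemma~\ref{lem:poisson} and $\delta\downarrow0$ give the count in (b). Existence follows from Lemma~\ref{lem:local}.

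\emph{Step 2: at most $2^{N_+}$ minimizers.} Let $\lambda<\infty$. With probability $1-O(\delta)-o(1)$, no datum in $I$ is $\delta$-degenerate. Assume this in Steps 2 and 3. Every count that is $o(sd)$ is now zero. So at a local minimizer all indices in $I$ are good, there are no exceptions, and exactly $N_-$ preactivations vanish. The signs at the forks determine all remaining signs. The parameters with a given sign pattern form a convex set, on which $n\cL$ is a quadratic with Hessian at least $M_m$. Each pattern therefore contains at most one local minimizer.

\emph{Step 3: every choice at the forks occurs.} Prescribe vectors $\tilde a_i$, $i\in I$, as follows. In coordinates that are not close, use the gate of $z_i$. In a close coordinate, take $b=0$ at a trap, the chosen value in $\{0,1\}$ at a fork, and $b=\mathbf 1\{\zeta_i>0\}$ otherwise. Put
\[
Q(\theta)=\frac12\sum_{i\notin I}(\hat a_i\cdot\theta x_i-y_i)^2+\frac12\sum_{i\in I}(\tilde a_i\cdot\theta x_i-y_i)^2 .
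\]
For $i\in I$,
\begin{equation}\label{eq:forced}
|\tilde a_i\cdot\theta x_i-f(x_i;\theta^*)|\lesssim|vx_i|+|(\bar\theta-\theta^*)x_i|+\ell(1+|\xi_i|).
\end{equation}
By \eqref{eq:residual}, the proofs of \eqref{eq:reduction} and of the last bound in \eqref{eq:decoupled} apply with $\nabla Q$ and $\tilde a_i$ in place of $F$ and $a_i$. There is no sum over exceptions in this case.

Let $\theta^\circ$ minimize $Q$ on the subspace where $(\theta x_i)_j=0$ for every trap $i$, with $j=j(i)$ its close coordinate. By Lemma~\ref{lem:construction}(iv), this subspace contains a point with $\|v\|\lesssim\ell\sqrt{n_m/d}$, that is, $V\lesssim\sqrt K$. At that point $\|\nabla Q\|\lesssim\varphi\sqrt K$. The Hessian of $Q$ has all eigenvalues of order $n$, so both bounds also hold at $\theta^\circ$. Write the Lagrange condition as
\[
\nabla Q(\theta^\circ)=-\sum_{\text{traps }i}\nu_ib_i\,\mathbf 1_jx_i^\top,
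\qquad \nu_i=-s\xi_ic_j=\frac{s|\tau_i|}{(\Gamma^{-1})_{jj}},\quad b_i\in\R .
\]
Let $a_i'=\tilde a_i+c_jb_i\mathbf 1_j$ at traps, and $a_i'=\tilde a_i$ elsewhere. The last bound in \eqref{eq:decoupled} and Lemma~\ref{lem:construction}(iv) give $\Gamma(u_i-z_i)-\xi_ia_i'=o(1)$ at $\theta^\circ$, uniformly in $i\in I$. At a trap, \eqref{eq:scalar} becomes $\zeta_i+\tau_ib_i=o(1)$, whence
\begin{equation}\label{eq:multiplier}
\nu_ib_i\gtrsim\delta s,\qquad \nu_i(1-b_i)\gtrsim\delta s .
\end{equation}
By \eqref{eq:B} and \eqref{eq:scalar}, all other preactivations with $i\in I$ have their prescribed strict signs. Also $E(\theta^\circ)$ is empty.

So near $\theta^\circ$, $n\cL$ differs from $Q$ only in the trap terms. At a trap, \eqref{eq:residual} and \eqref{eq:forced} give $c_j(\tilde a_i\cdot\theta x_i-y_i)=\nu_i+o(s)$. Write $U_i=(\theta x_i)_j$. Expanding the squares and using strong convexity of $Q$, we get
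\[
n\cL(\theta)-n\cL(\theta^\circ)\ge\sum_{\text{traps }i}\Big((\nu_i+o(s))\,\sigma(U_i)-\nu_ib_iU_i\Big)+\frac nC\|\theta-\theta^\circ\|^2 .
\]
Every summand is nonnegative by \eqref{eq:multiplier}. Hence $\theta^\circ$ is a strict local minimizer with the chosen signs. Lemma~\ref{lem:poisson} and $\delta\downarrow0$ complete (a).

\emph{Step 4: the smallest gradient.} Let $\lambda=\infty$ and $h_i=h(z_i,\xi_i)$. If $\theta\in\Omega$ is regular and $\|F\|\le\varphi\sqrt K$, then $|e_i|\ge h_i$. So \eqref{eq:decoupled} gives
\[
(1+o(1))\|F\|\ge\frac{\|FX_I^\top\|}{\sqrt d}\ge s\sqrt d\Big(\sum_{i\in I}h_i^2\Big)^{1/2}-o(\varphi)=(A+o_{\mathbb P}(1))\varphi .
\]
Points with $\|F\|>\varphi\sqrt K$ satisfy the required lower bound automatically.

Conversely, choose vectors $u_i$ with no zero coordinate and $|e_i|\le h_i+1/K$. Let $Y$ have columns $u_i-z_i$, so that $\|Y\|\lesssim\sqrt{n_m}$ by \eqref{eq:B}. The matrix $v=\ell\,Y(X_IX_I^\top)^{-1}X_I$ realizes these $u_i$. It has $V\lesssim\sqrt K$ and $n\|vP\|\lesssim\varphi K\sqrt s$. Perturb $\bar\theta+v$ arbitrarily slightly to a regular point with the same gates on $I$. There, \eqref{eq:reduction} and Lemma~\ref{lem:construction}(iv) give
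\[
\|F\|=\Big\|s\sum_{i\in I}e_ix_i^\top\Big\|+o(\varphi)\le(A+o_{\mathbb P}(1))\varphi .
\]
Dividing by $n$ completes (b).
\end{proof}

\paragraph{Takeaway (why more data do not help).}
Switching one gate moves the corresponding preactivation by about $sd/n$. A larger sample narrows this window, but it fills the window at the same rate. The number of data inside stays of order $sd$.

\section{Implications}

The theorem gives the exact reach of the contraction criterion in this model.

\begin{corollary}[Probability of contraction]\label{cor:contraction}
Assume \eqref{eq:regime} and fix $0<\eta<2/\|H\|_\op$. The contraction criterion succeeds with probability $e^{-\mu}+o(1)$. Choosing $\eta>0$ after seeing the data does not increase this limit.
\end{corollary}

\begin{proof}
If the criterion succeeds for some $\eta>0$, the steps of the trajectory decay geometrically. Its limit is a regular point of $\Omega$ with zero gradient. Near that point $\cL$ is a convex quadratic, so the point is a local minimizer. By Theorem~\ref{thm:main}, a regular local minimizer exists with probability $e^{-\mu}+o(1)$.

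Conversely, let $\lambda<\infty$. Whp a regular local minimizer in $\Omega$ has no exceptions, so its Hessian is $H+o(1)$ by Lemma~\ref{lem:construction}. Then $T$ is an affine contraction on a small ball around it.
\end{proof}

Contraction does not imply uniqueness. The probability that $\Omega$ contains exactly one local minimizer and that it is regular is $e^{-2\mu}+o(1)$. With probability $e^{-\mu}-e^{-2\mu}+o(1)$ there are several contracting regions with different limits.

When the criterion fails, the divergence of surrogate curvature in \cite[Proposition~1]{Katende} occurs at the surrogate's own stationary points. It cannot be avoided by restricting attention to a neighborhood of them.

\begin{corollary}[Surrogate curvature at stationary points]
Let $\cL_\beta$ be the loss with student activation $\sigma_\beta(t)=\beta^{-1}\log(1+e^{\beta t})$. With probability at least $1-e^{-\mu}-o(1)$, every family of stationary points $\theta_\beta\in\Omega$ of $\cL_\beta$ satisfies
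\[
\liminf_{\beta\to\infty}\beta^{-1}\|\nabla^2\cL_\beta(\theta_\beta)\|_\op>0 .
\]
\end{corollary}

\begin{proof}
Fix the data. From any sequence $\beta\to\infty$, extract a subsequence along which $\theta_\beta\to\theta$ and $\sigma_\beta'((\theta_\beta x_i)_j)\to b_{ij}$. The limits define gates at $\theta$ with $F=0$. Since $\sigma_\beta''=\beta\sigma_\beta'(1-\sigma_\beta')$, the quadratic form $\beta^{-1}\nabla^2\cL_\beta(\theta_\beta)$ tends to
\[
v\mapsto\frac1n\sum_{i,j}r_ic_jb_{ij}(1-b_{ij})(vx_i)_j^2 .
\]
The linear forms with $0<b_{ij}<1$ are normals of boundaries through $\theta$, so they are linearly independent. By Step 1 and Lemma~\ref{lem:poisson}, with the stated probability every such $\theta$ has a good trap. Its coefficient is nonzero, so the limiting form is nonzero.
\end{proof}

These results concern fixed width, Gaussian data, networks without biases, and a fixed neighborhood of the teacher. Because the sequence in \eqref{eq:regime} is arbitrary, part (b) holds to any prescribed accuracy and confidence once $s$ and $d/n$ are small enough constants and $sd$ is large enough. We make no claim for large noise. Failure of the criterion also does not rule out other forms of stability, such as an attracting periodic orbit that keeps crossing the boundaries.

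\section{Conclusion}

Contraction away from the activation boundaries survives label noise up to the scale $1/d$, and additional samples do not move this scale. At the threshold, two independent Poisson families of data determine the local minimizers. Each fork doubles their number, and each trap pins all of them to one more boundary. Beyond the threshold, a stability theory for these minimizers must handle $(1+o(1))\mu$ simultaneous kinks.

\end{document}
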